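\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Global Root-$n$ Guarantees for the Profiled Gradient\\ in End-to-End Learning of Operating Reserves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ellipsoidal reserve sets for security-constrained economic dispatch (SCED) can be trained with a gradient built from dual prices and a smoothed sample quantile. Shen, Chao, Lu, and Jaillet proved that this gradient is consistent for a smoothed objective at one fixed shape, given independent data and unique prices. This paper strengthens their theorem in two ways. For every error distribution, we bound the finite-sample error simultaneously over all shapes, bandwidths, and dual solutions, allowing dependent data. For symmetric log-concave errors and a class of heavy-tailed scale mixtures, we show that the same estimator satisfies a \emph{global} subgradient inequality for the \emph{unsmoothed} objective. With $n$ samples in dimension $d$, its error is $\tilde O(d/\sqrt n)$ times the reserve payment, with no smoothness or conditioning assumption. A modified training loop then matches the best ellipsoid up to a relative reserve margin $O(\alpha)$, using $\tilde O(d/\alpha^2)$ dispatch solves and $\tilde O(\min\{d^2/\alpha^2,d/\alpha^4\})$ samples. Sample sizes of order $\alpha^{-2}$ and of order $d$ are each necessary for any method.
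\end{abstract}

\section{Introduction}

Reserve requirements in SCED can be derived from an ellipsoid that contains the vector of forecast errors with a prescribed probability. Many ellipsoids meet the same target, and their dispatch costs differ. Shen, Chao, Lu, and Jaillet~\cite{shen} proposed choosing among them by gradient descent. Their \emph{profiled gradient} combines the prices from one dispatch solve with a kernel estimate of how the coverage radius responds to the shape.

Their main result~\cite[Theorem~5]{shen} says that this estimator converges in probability to the gradient of a smoothed objective. The shape and bandwidth are fixed, the data are i.i.d., and the dual optimizer is unique. The theorem gives no rate, does not cover iterates that depend on the tuning data, and excludes the price kinks of a linear dispatch. It also leaves open what the gradient says about the true cost, which is unsmoothed and generally nonconvex in the shape.

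We address these points for the same estimator. The central finding is that, for a broad nonparametric class of distributions, one evaluation of the profiled gradient bounds from below the true cost of \emph{every} other ellipsoid, with an error of nearly parametric order.

\subsection{Literature Review}

Four lines of earlier work bear on the result.

\emph{A) Quantile Sensitivities.}
Hong~\cite{hong} estimated quantile derivatives through their conditional-expectation representation. Liu and Hong~\cite{liu} analyzed the kernel estimator, including for dependent data; its pointwise rate is $n^{-2/5}$ under smoothness conditions. Conditional Monte Carlo~\cite{fu} is faster but needs known conditional laws. Noorani et al.~\cite{noorani} gave bias and variance bounds in conformal training, and Pe\~na-Ordieres et al.~\cite{pena} used smoothed quantiles for chance constraints. The gradient guarantees in this literature are local.

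\emph{B) Learned Uncertainty Sets.}
Wang et al.~\cite{wang} and Yeh et al.~\cite{yeh} train uncertainty sets against decision costs. The closest finite-sample result is that of Chen, Zhou, and Zhu~\cite[Theorem~2]{chen}. For polyhedral sets they bound the excess cost by $O(\sqrt{\log n/n})$, a calibration term, and an assumed optimization error for a nonconvex problem. For ellipsoids under our distributional assumption, we control the optimization error as well. Gao et al.~\cite{gao} give efficient approximation algorithms for arbitrary distributions, with volume as the objective and relaxed coverage.

\emph{C) Log-Concave Geometry.}
Our geometric input is the (B)-theorem of Cordero-Erausquin and Rotem~\cite{cr}, which extends the Gaussian theorem of~\cite{cfm}. Artstein-Avidan and Katzin~\cite{ak} connected such inequalities to uniqueness of optimal ellipsoids. Passing to scale mixtures by Pr\'ekopa's theorem follows Eskenazis, Nayar, and Tkocz~\cite{ent}. We claim no novelty for these population-level concavity properties.

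\emph{D) Proof Techniques.}
We use the empirical Bernstein inequality of Maurer and Pontil~\cite{mp} and the usual decoupling of mixing sequences~\cite{yu}. Absorbing noise into a quadratic term is the idea behind offset complexities~\cite{lrs}. Comparing a trace with a determinant is familiar from rescaling algorithms~\cite{dvz}.

\subsection{Contribution and Organization}

\paragraph{Main contribution.}
\begin{itemize}
\item \textbf{Uniform consistency.} Theorem~\ref{thm:main}(a) is a distribution-free, finite-sample form of the consistency theorem for ellipsoids. Proposition~\ref{prop:gauge} removes independence and dual uniqueness for general gauges, and contains the theorem of~\cite{shen}. Both use standard tools.
\item \textbf{A global inequality at the parametric rate.} Theorem~\ref{thm:main}(b) is the principal new result. It turns the estimated gradient into a lower bound on the unsmoothed cost over all ellipsoids. For a fixed pair of shapes the error is dimension-free.
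\item \textbf{Training and lower bounds.} Theorem~\ref{thm:train} proves global convergence in polynomially many dispatch solves. Proposition~\ref{prop:lower} shows that the sample size is optimal, up to logarithms, in the accuracy and in the dimension separately.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:problem} recalls the model. Section~\ref{sec:main} states the main theorem, Section~\ref{sec:train} applies it to training, and Section~\ref{sec:lower} gives the lower bounds. The longer proofs are in the appendices.

\section{The Reserve-Learning Problem}\label{sec:problem}

This section sets up the dispatch value, the profiled objective, and the estimator. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms. The notation $S\succ0$ means symmetric positive definite, and $\tilde O$ hides logarithmic factors.

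\subsection{Ellipsoidal Sets and the Dispatch Value}

A \emph{shape} is an invertible $L\in\R^{d\times d}$. This includes the normalized Cholesky factors used in~\cite{shen}. Its score is $s_L(u)=|L^{-1}u|$, and its uncertainty set at radius $\rho$ is $\{s_L\le\rho\}$. For nonzero exposure vectors $w_1,\dots,w_m$, the reserve requirements are $R_j=\rho\,\sigma_j(L)$, where $\sigma_j(L)=|L^\top w_j|$. The dispatch cost is
\[
V(L,\rho)=v(R),\qquad v(R)=\inf\{f(x):x\in\mathcal X,\ a_j(x)+R_j\le b_j\ \text{for all }j\}.
\]
Here $\mathcal X,f,a_j$ are convex and $f$ is bounded below on $\mathcal X$. Thus $v$ is convex and nondecreasing, and equals $+\infty$ at infeasible requirements.

A \emph{multiplier} at $(L,\rho)$ is any $\mu\in\partial v(R)$. Multipliers are nonnegative. They are the optimal dual vectors for a feasible linear dispatch or under Slater's condition, and they need not be unique.

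\subsection{The Profiled Objective and Its Estimated Gradient}

Let $U\sim P$ be the forecast error and $\tau\in(0,1)$ the coverage target. Let $\rho_P(L)$ be the $\tau$-quantile of $s_L(U)$. The aim is to minimize
\[
J_P(L)=V(L,\rho_P(L)).
\]
For a kernel CDF $\Phi$ with density $\varphi$ and a bandwidth $\varepsilon>0$, let $\rho_{\varepsilon,\tau}(L)$ be the root $r$ of $\E\Phi((r-s_L(U))/\varepsilon)=\tau$. The smoothed objective is $J_{\varepsilon,\tau}(L)=V(L,\rho_{\varepsilon,\tau}(L))$.

Let $P_n$ be the empirical law of tuning data $U_1,\dots,U_n$. Let $\hat\rho$ solve the same equation under $P_n$, and put $\omega_i=\varphi((\hat\rho-s_L(U_i))/\varepsilon)$. For a multiplier $\mu$ at $(L,\hat\rho)$, the estimator of~\cite{shen} is
\begin{equation}\label{eq:ghat}
\hat g_\varepsilon(L)=\sum_j\mu_j\left(\hat\rho\,\nabla\sigma_j(L)+\sigma_j(L)\frac{\sum_i\omega_i\nabla_Ls_L(U_i)}{\sum_i\omega_i}\right).
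\end{equation}

\section{Uniform and Global Guarantees for the Profiled Gradient}\label{sec:main}

We first write the estimator as a difference of two positive semidefinite matrices. We then state the assumptions and the main theorem.

\subsection{The Gradient in Whitened Coordinates}

Suppose $\hat\rho>0$. Put $q_j=L^\top w_j/\sigma_j(L)$ and $\vartheta(u)=L^{-1}u/s_L(u)$, with $\vartheta(0)=0$. With $R_j=\hat\rho\,\sigma_j(L)$, define
\[
M=\sum_j\mu_jR_j\,q_jq_j^\top,\qquad \Lambda=\tr M=\sum_j\mu_jR_j,\qquad
\hat N=\frac{\sum_i\omega_i\,s_L(U_i)\,\vartheta(U_i)\vartheta(U_i)^\top}{\hat\rho\sum_i\omega_i}.
\]
Differentiation gives $L^\top\nabla\sigma_j=\sigma_jq_jq_j^\top$ and $L^\top\nabla_Ls_L=-s_L\vartheta\vartheta^\top$. Hence
\begin{equation}\label{eq:white}
L^\top\hat g_\varepsilon(L)=M-\Lambda\hat N.
\end{equation}
In market terms, $\Lambda$ is the total reserve payment and $M$ records the directions in which it is spent. The matrix $\hat N$ records where the errors meet the boundary of the set.

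\subsection{Assumptions}

\begin{assumption}[Kernel]\label{as:kernel}
The density $\varphi$ is positive, even, and log-concave.
\end{assumption}

The Gaussian and logistic kernels qualify. The assumption implies that $\Phi$ is log-concave and that $\varphi$ decays exponentially.

\begin{assumption}[Dependence]\label{as:data}
Each $U_i$ has law $P$. For an integer $1\le\ell\le n/16$ and every $i\le n-\ell$, the joint law of $(U_1,\dots,U_i)$ and $U_{i+\ell}$ is within total variation $\beta$ of the product of their laws.
\end{assumption}

Independent data have $\ell=1$ and $\beta=0$. For a failure probability $\delta\in(0,1)$, a geometrically $\beta$-mixing series allows $\beta=\delta/n$ with $\ell=O(\log(n/\delta))$. Set
\[
\gamma=\frac{\ell\,(d^2\log n+\log(1/\delta))}{n},\qquad \gamma_0=\frac{\ell\log(n/\delta)}{n}.
\]
Only the global statements use the next assumption.

\begin{assumption}[Error Distribution]\label{as:law}
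$U=e^\xi Z$, where $Z$ has an even log-concave density on $\R^d$. The scalar $\xi$ is independent of $Z$ and is either zero or has a log-concave density.
\end{assumption}

Examples are centered Gaussians, invertible linear images of independent centered Laplace errors, uniform laws on symmetric convex bodies, multivariate Student laws with any degrees of freedom, and Gaussians with a common lognormal volatility. The density may be discontinuous and the mean may not exist.

Throughout, $c,C>0$ denote constants that depend only on $\tau$, $\varphi$, and, under Assumption~\ref{as:law}, the law of $\xi$. They do not depend on $d$, the law of $Z$, the shape, or the dispatch model.

\begin{definition}[Aligned Shape]
Given $(L,\hat\rho)$, a shape $L'$ is \emph{aligned} if $L'=LS$ with $S\succ0$ and $\rho_P(L')=\hat\rho$.
\end{definition}

Under Assumption~\ref{as:law}, alignment is only a normalization. By polar decomposition, every shape becomes aligned after rescaling and right multiplication by an orthogonal matrix. Neither operation changes its calibrated ellipsoid or its cost $J_P$.

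\subsection{Main Result}

Recall that $g$ is a Fr\'echet subgradient of $J$ at $L$ if $J(L')\ge J(L)+\langle g,L'-L\rangle-o(\|L'-L\|)$. It equals the gradient when $J$ is differentiable, and it is a Clarke subgradient when $J$ is locally Lipschitz.

\begin{theorem}[Uniform and Global Consistency]\label{thm:main}
Let Assumptions~\ref{as:kernel} and~\ref{as:data} hold. With probability at least $1-\delta-n\beta$, statements (a) and (b) hold simultaneously for all shapes $L$, all bandwidths $\varepsilon$ with $\hat\rho>0$, and all multipliers. Write $h=\varepsilon/\hat\rho$.

\emph{(a) Arbitrary distributions.} There is a level $\tau'$ with $|\tau'-\tau|\le C\sqrt\gamma$ and $\hat\rho=\rho_{\varepsilon,\tau'}(L)$. If $\chi:=n\gamma/\sum_i\omega_i\le c$, then $J_{\varepsilon,\tau'}$ has a Fr\'echet subgradient $g$ at $L$ with
\[
\|L^\top(\hat g_\varepsilon(L)-g)\|_*\le C\Lambda\,(1+h+\tr\hat N)\sqrt\chi .
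\]

\emph{(b) Global inequality.} Suppose also that Assumption~\ref{as:law} holds, $h\le1/3$, and
\[
\eta:=(h+\gamma/h)\log(1/h)\le c.
\]
Then, whether or not the dispatch is feasible,
\begin{gather}
|\log(\hat\rho/\rho_P(L))|\le C\eta,\qquad |\tr\hat N-1|\le C\eta,\label{eq:radius}\\
\rho_P(LS)\,\tr(\hat NS)\ge(1-C\eta)\,\hat\rho\qquad\text{for every }S\succ0.\label{eq:cut}
\end{gather}
Moreover, every aligned shape $L'$ satisfies
\begin{equation}\label{eq:global}
\boxed{J_P(L')\ \ge\ V(L,\hat\rho)+\langle\hat g_\varepsilon(L),L'-L\rangle_F-C\eta\Lambda.}
\end{equation}

\emph{(c) Fixed shapes.} If $L$, $S$, and $h$ are fixed in advance, then (b) holds for them with probability at least $1-\delta-n\beta$ with $\gamma_0$ in place of $\gamma$. Here $L'$ is the aligned multiple of $LS$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:stat}.
\end{proof}

To prescribe $h$, solve $P_n\Phi((1-s_L/\hat\rho)/h)=\tau$ and set $\varepsilon=h\hat\rho$. The root exists and is unique when $\Phi(1/h)>\tau$ and no observation is zero. The choice $h=\sqrt\gamma$ gives $\eta=\sqrt\gamma\log(1/\gamma)$. For independent data and fixed $\delta$, this is
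\[
\eta=O\big(d\,(\log n)^{3/2}/\sqrt n\big).
\]
At that bandwidth, part (a) gives only about $n^{-1/4}$ in norm. The proof of (b) shows that this noise enters~\eqref{eq:global} through its square.

\begin{corollary}[Optimality Certificate]\label{cor:cert}
In the setting of Theorem~\ref{thm:main}(b), suppose $M\succeq(1-t)\Lambda\hat N$ for some $t\in[0,1]$. Then $V(L,\hat\rho)\le\inf J_P+(t+C\eta)\Lambda$.
\end{corollary}

\begin{proof}
Let $L'=LS$ be aligned. Its requirements are $R_j|Sq_j|\ge R_j\,q_j^\top Sq_j$. Since $\mu\in\partial v(R)$ and $\mu\ge0$,
\begin{equation}\label{eq:cost}
J_P(LS)\ge V(L,\hat\rho)+\tr(M(S-I)).
\end{equation}
By~\eqref{eq:cut}, $\tr(MS)\ge(1-t)(1-C\eta)\Lambda$.
\end{proof}

\begin{remark}[Misspecification]\label{rem:tv}
Suppose $P$ is only within total variation $\nu$ of a law $P^\circ$ satisfying Assumption~\ref{as:law}. Then (b) holds with $\gamma+\nu$ in place of $\gamma$. Indeed, its only probabilistic input, \eqref{eq:bern} below, then holds for $P^\circ$ with $\gamma+\nu$. Lemma~\ref{lem:geo}(ii) gives $|\log(\rho_P/\rho_{P^\circ})|\le C\nu$ at every shape, which transfers the conclusion to $P$.
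\end{remark}

\subsection{General Gauges}

The theorem of~\cite{shen} allows any family of gauges $s_\theta$, with unit-set support values $\sigma_j(\theta)$. Formula~\eqref{eq:ghat} is unchanged. The next statement keeps the standing regularity assumptions of that paper and drops independence and dual uniqueness.

\begin{proposition}[General Gauges]\label{prop:gauge}
Fix $\theta$ and $\varepsilon$. Let $\sigma_j$ and $s_\theta(u)$ be $C^1$ in the parameter, with $|\nabla s_\theta(U)|$ dominated by an integrable variable. Let $\varphi$ be bounded, continuous, and positive, and let Slater's condition hold at $(\theta,\rho_{\varepsilon,\tau}(\theta))$. Suppose the data are stationary and ergodic. Then almost surely, for every sequence $\theta_n\to\theta$ and every choice of multipliers, the distance from $\hat g_\varepsilon(\theta_n)$ to the set of Fr\'echet subgradients of $J_{\varepsilon,\tau}$ at $\theta$ tends to zero.
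\end{proposition}

\begin{proof}
See Appendix~\ref{app:stat}.
\end{proof}

\section{Training Procedure}\label{sec:train}

Algorithm~\ref{alg} keeps the three phases of the loop in~\cite{shen} and makes three changes. The bandwidth is proportional to the radius, the dispatch is solved with a small margin, and the update is multiplicative. By the calculation behind~\eqref{eq:white}, the direction $G_k$ is $L_k^\top/\Lambda_k$ times~\eqref{eq:ghat}, with the prices and the first term evaluated at the enlarged radius.

\begin{algorithm}[ht]
\caption{Multiplicative Profiled-Gradient Training}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Shape $L_0$, margin $\alpha\in(0,1/2]$, relative bandwidth $h$, iteration count $K$
\FOR{$k=0,\dots,K-1$}
\STATE \textit{Phase A.} Compute $\hat\rho_k$ and $\hat N_k$ at $L_k$ with relative bandwidth $h$.
\STATE \textit{Phase B.} Solve the dispatch at $(L_k,(1+\alpha)\hat\rho_k)$, obtaining its value $V_k$ and prices $\mu$. Form $M_k$ and $\Lambda_k$ at this radius. Leave the loop if $\mu=0$.
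\STATE \textit{Phase C.} Set $G_k=M_k/\Lambda_k-\hat N_k/(1+\alpha)$ and $L_{k+1}=L_k(I+\alpha G_k/8)^{-1/2}$.
\ENDFOR
\ENSURE An iterate $\hat L$ with the smallest $V_k$
\end{algorithmic}
\end{algorithm}

We require the solver to return a vector $\mu\ge0$ such that
\begin{equation}\label{eq:oracle}
v(R')<v(R)\quad\Longrightarrow\quad\mu^\top R'<\mu^\top R .
\end{equation}
Every multiplier has this property. So does a Farkas certificate when a linear dispatch is infeasible, in which case $V_k=+\infty$. For linear SCED, therefore, \eqref{eq:oracle} is no restriction.

\begin{theorem}[Global Convergence]\label{thm:train}
Let Assumptions~\ref{as:kernel} and~\ref{as:law} hold. Let $L^\circ$ be any shape, let $\kappa$ be the condition number of $L_0^{-1}L^\circ$, and take $K>64\,d\,\alpha^{-2}\log\kappa$. Use the data in one of two ways:
\begin{enumerate}
\item[(i)] reuse one sample satisfying Assumption~\ref{as:data}, and put $\bar\gamma=\gamma$;
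\item[(ii)] draw a fresh i.i.d.\ batch of size $B\ge16$ at each iteration, and put $\bar\gamma=\log(BK/\delta)/B$ and $\beta=0$.
\end{enumerate}
If $\bar\gamma\le c\alpha^2/\log^2(1/\alpha)$ and $h=\sqrt{\bar\gamma}$, then with probability at least $1-\delta-n\beta$,
\begin{equation}\label{eq:train}
J_P(\hat L)\le\min_kV_k\le V\big(L^\circ,(1+\alpha)^3\rho_P(L^\circ)\big).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:train}.
\end{proof}

For independent data, option (i) uses $\tilde O(d^2/\alpha^2)$ observations and option (ii) uses $\tilde O(d/\alpha^4)$ in total. If Slater's condition holds at $(L^\circ,\rho_P(L^\circ))$, convexity in the radius makes the right side of~\eqref{eq:train} equal to $J_P(L^\circ)+O(\alpha)$. Option (i) then has excess cost $\tilde O(d/\sqrt n)$, optimization error included.

\section{Limits on Explicit Dispatch Instances}\label{sec:lower}

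The following instances are linear, with one zone per coordinate: $m=d$ and $w_j=e_j$.

\begin{proposition}[Lower Bounds]\label{prop:lower}
Let $\hat L$ be any estimator based on $n$ i.i.d.\ observations.

\emph{(a) Accuracy.} Let $d=2$ and $v(R)=R_1+R_2+\frac12|R_1-1|$ for $R\ge0$. There are a centered Gaussian $P$ and a shape $L^\circ$ of condition number at most $2$ such that $J_P(\hat L)\ge J_P(L^\circ)+c/\sqrt n$ with probability at least $1/3$.

\emph{(b) Dimension.} Let $v(R)=\sum_jR_j$ for $R\ge0$. There are a nondegenerate centered Gaussian $P$ and a shape $L^\circ$ of condition number at most $4d\sqrt{2n+1}$ such that $J_P(\hat L)\ge c\sqrt{d/n}\,J_P(L^\circ)$ with probability at least $1/2$.

\emph{(c) Distribution.} Let $d=2$, $v(R)=R_1+R_2$, and $\tau>1/3$. For some symmetric mixture of Gaussians, $\nabla J_P(I)=0$ although $J_P(I)\ge\frac32\inf J_P$.
\end{proposition}

\begin{proof}
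See Appendix~\ref{app:lower}.
\end{proof}

Up to a fixed charge, the cost in (a) describes a first zone whose reserve price rises from $1/2$ to $3/2$ after one unit. The proof of Theorem~\ref{thm:train} uses only \eqref{eq:radius}--\eqref{eq:cut} and $\hat N\succeq0$. Part (a) therefore also shows that no estimator can satisfy those inequalities uniformly with error $o(n^{-1/2})$. Part (c) shows that a global guarantee needs some restriction on $P$.

\section{Discussion}

\subsection{Practical and Computational Implications}

An iteration needs one scalar root search, one dispatch solve, and one matrix square root. Replacing an iterate by its normalized Cholesky factor does not change the sequence of ellipsoids. The value $t$ in Corollary~\ref{cor:cert} comes from a generalized eigenvalue computation, so the certificate applies to the output of any training method. Split conformal calibration on held-out data can follow training exactly as in~\cite{shen}.

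\subsection{Limitations and Extensions}

\textbf{Distributional Scope.} Skewed errors and general context-dependent mixtures, including the simulated data of~\cite{shen}, need not satisfy Assumption~\ref{as:law}. They are covered only by Theorem~\ref{thm:main}(a), Proposition~\ref{prop:gauge}, and Remark~\ref{rem:tv}, subject to the dependence conditions there.

\textbf{Joint Rates.} The lower bounds treat accuracy and dimension separately. We do not know whether $\tilde O(d/\alpha^2)$ observations suffice, and we have not optimized the constants.

\textbf{Other Training Rules.} Theorem~\ref{thm:train} concerns the multiplicative update in exact arithmetic. It makes no claim about Euclidean projected steps or contextual encoders.

\section{Conclusion}

The profiled gradient is accurate uniformly over shapes and dual solutions, including under dependence. For symmetric log-concave errors and the scale mixtures considered here, it also bounds the unsmoothed cost globally at the root-$n$ rate, up to logarithms. This yields an optimality certificate and a globally convergent training method whose rate in $n$ is optimal up to logarithms.

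\appendix

\section{Supporting Results and Lemmas}

We use four published results.
\begin{itemize}
\item[(R1)] \cite[Theorem~1 and (4)]{cr}. Let $w:(0,\infty)\to(-\infty,\infty]$ be nondecreasing with $y\mapsto w(e^y)$ convex. Let $p$ be an even log-concave function on $\R^d$ and $A$ a symmetric matrix. Then $t\mapsto\int p(e^{tA}x)e^{-w(|x|)}\,dx$ is log-concave.
\item[(R2)] \cite{prekopa}. Marginals of log-concave functions are log-concave.
\item[(R3)] \cite{ls}. If $X$ has a log-concave density, $r>0$, and $t\ge1$, then $\Prob(|X|>tr)\le\Prob(|X|>r)^{(t+1)/2}$.
\item[(R4)] \cite[Theorem~6]{mp}. Let $\mathcal F$ be a class of $[0,1]$-valued functions whose restriction to any $2n$ points has a sup-norm $1/n$-net of at most $\mathcal N$ of its own elements. Put $a=\log(10\mathcal N/\delta)$. For $n\ge16$ i.i.d.\ observations, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy
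\[
Pf-P_nf\le\sqrt{18\,a\operatorname{Var}_n(f)/n}+15a/(n-1),
\]
where $\operatorname{Var}_n$ is the unbiased sample variance.
\end{itemize}

Put $\psi_h(x)=\Phi((1-x)/h)$ and $k_h=-\psi_h'$. Given $(L,r,h)$, write $x=s_L(U)/r$ and define
\[
\Psi(L,r)=\E\psi_h(x),\qquad D=\E k_h(x),\qquad T=\E[xk_h(x)\vartheta\vartheta^\top].
\]
Let $\Psi_n,D_n,T_n$ be their empirical versions. At $r=\hat\rho$ and $h=\varepsilon/\hat\rho$,
\[
\Psi_n=\tau,\qquad \hat N=T_n/D_n,\qquad \textstyle\sum_i\omega_i=nhD_n .
\]
Assumption~\ref{as:kernel} gives $k_h(x)\le C/h$ and $xk_h(x)\le C(1+1/h)$. For symmetric $A$, we may therefore differentiate under the expectation to obtain
\begin{equation}\label{eq:deriv}
\frac{d}{dt}\Psi(Le^{tA},r)\Big|_{t=0}=\tr(TA).
\end{equation}

\begin{lemma}[Uniform Deviations]\label{lem:dev}
Under Assumptions~\ref{as:kernel} and~\ref{as:data}, with probability at least $1-\delta-n\beta$, the following hold for all $L$, all $r,h>0$, and all symmetric $A$, where $b=1+1/h$:
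\begin{align}
|\Psi_n-\Psi|&\le C\sqrt\gamma,\label{eq:d1}\\
|D_n-D|&\le C\sqrt{D_n\gamma/h}+C\gamma/h,\label{eq:d2}\\
|\tr((T_n-T)A)|&\le C\sqrt{b\gamma\tr(T_nA^2)}+Cb\gamma\|A\|.\label{eq:d3}
\end{align}
For one fixed $L$ and two fixed matrices $A$, the same holds with $\gamma_0$ in place of $\gamma$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (Shells).}
Consider the functions $f=\one\{s_L\in\mathcal I\}\,q$, where $\mathcal I$ is an interval and either $q=1$ or $q=\vartheta^\top A\vartheta$ with $\|A\|\le1$. Put $Q=(LL^\top)^{-1}$ and $H=L^{-\top}AL^{-1}$. Then $s_L(u)^2=u^\top Qu$, and $\vartheta^\top A\vartheta=u^\top Hu/u^\top Qu$ for $u\ne0$.

Fix $2n$ points, the type of $q$, and which endpoints of $\mathcal I$ are included. Let $a_1,a_2$ be the squared endpoints, which may be taken finite. The values $f(u_i)$ are determined to within $1/n$ by the signs of
\[
u_i^\top Qu_i-a_1,\qquad u_i^\top Qu_i-a_2,\qquad u_i^\top(H-(j/n)Q)u_i\quad(j=-n,\dots,n).
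\]
These are $N=O(n^2)$ linear forms in the $p=d(d+1)+2$ variables $(Q,H,a_1,a_2)$. They have at most $(2N+1)^p$ sign patterns, so $\log\mathcal N\le Cd^2\log n$. For fixed $L$ and $A$ there are only $O(n^2)$ restrictions, so $\log\mathcal N\le C\log n$.

Split the sample into residue classes modulo $\ell$. Each has $n_j\ge\max\{16,n/(2\ell)\}$ elements. By induction, its law is within total variation $n_j\beta$ of $P^{\otimes n_j}$. Apply (R4) to the functions $(1\pm f)/2$ in each class, with failure probability $\delta/\ell$. Averaging over the classes and using concavity of the square root gives, with the stated probability,
\begin{equation}\label{eq:bern}
|(P_n-P)f|\le C\sqrt{\gamma P_nf^2}+C\gamma\qquad\text{for all }f.
\end{equation}

\textbf{Step 2 (Kernels).}
Let $k:[0,\infty)\to[0,a]$ have intervals as superlevel sets. Integrate~\eqref{eq:bern} using $k=\int_0^a\one\{k>t\}\,dt$. The Cauchy--Schwarz inequality gives
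\[
|(P_n-P)[k(x)q]|\le C\sqrt{a\gamma P_n[k(x)q^2]}+Ca\gamma .
\]
The functions $\psi_h(x)$, $k_h(x)$, and $xk_h(x)$ are log-concave, so this applies to each. The first two give \eqref{eq:d1} and~\eqref{eq:d2}; note that \eqref{eq:d1} is trivial if $\gamma>1$. The third gives~\eqref{eq:d3}, by $(\vartheta^\top A\vartheta)^2\le\vartheta^\top A^2\vartheta$ and homogeneity in $A$.
\end{proof}

\begin{lemma}[Coverage Estimates]\label{lem:geo}
Let Assumptions~\ref{as:kernel} and~\ref{as:law} hold. Write $F_L(r)=\Prob(s_L(U)\le r)$ and $\rho=\rho_P(L)$. There are constants $c_0\in(0,1)$ and $C_0$ such that the following hold for every $L$ and $0<a\le c_0$.
\begin{enumerate}
\item[(i)] For symmetric $A$ and $r>0$, both $F_{Le^{tA}}(r)$ and $\Psi(Le^{tA},r)$ are log-concave in $t$.
\item[(ii)] $F_L(a^{-C_0}\rho)\ge1-a$, $\ F_L(e^{-C_0a}\rho)\le\tau-a$, and $F_L(e^{C_0a}\rho)\ge\tau+a$.
\item[(iii)] If $h\le1/3$ and $h\log(1/h)\le a$, then $\Psi(L,e^{-C_0a}\rho)\le\tau-a$ and $\Psi(L,e^{C_0a}\rho)\ge\tau+a$.
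\end{enumerate}
\end{lemma}

\begin{proof}
(i) Absorb $r$ into $L$. Let $\psi$ be $\one_{[0,1]}$ or $\psi_h$, and let $p$ be the density of $Z$. The function $-\log\psi$ is convex and nondecreasing, so it is admissible in (R1). A change of variables gives
\[
\E\psi\big(e^ys_{Le^{tA}}(Z)\big)=|\det L|\,e^{\tr(tA-yI)}\int p(Le^{tA-yI}x)\,\psi(|x|)\,dx .
\]
The matrices $tA-yI$ commute. Hence (R1) shows that this expression is log-concave along every line in the $(t,y)$-plane. Set $y=0$ if $\xi=0$. Otherwise integrate against the density of $\xi$ and use (R2).

(ii) Since $U$ has a density, $\rho>0$ and $F_L(\rho)=\tau$. Rescale so that $\rho=1$. Choose $b$ with $\Prob(\xi<-b)\le\tau/2$. Then $\Prob(s_L(Z)\le e^b)\ge\tau/2$. By (R3) and the exponential tail of $\xi$, for $t\ge1$,
\[
\Prob(s_L(U)>te^{b+t})\le(1-\tau/2)^{(t+1)/2}+\Prob(\xi>t)\le Ce^{-ct}.
\]
Taking $t=C\log(1/a)$ proves the first claim. In particular, $F_L(e^{y_0})\ge(1+\tau)/2$ for a constant $y_0>0$.

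By (i) with $A=I$, the function $\log F_L(e^y)$ is concave. Put $c_1=y_0^{-1}\log\frac{1+\tau}{2\tau}$. Concavity gives $F_L(e^y)\ge\tau e^{c_1y}$ and $F_L(e^{-y})\le\tau e^{-c_1y}$ for $0\le y\le y_0$. The other two claims follow.

(iii) Let $\zeta$ have density $\varphi$ and be independent of $U$. Then $\Psi(L,r)=\Prob(s_L(U)\le r(1-h\zeta))$. Outside an event of probability at most $h\le a$, we have $|h\zeta|\le Ch\log(1/h)\le Ca$. For small $c_0$, therefore,
\[
F_L(re^{-2Ca})-a\le\Psi(L,r)\le F_L(re^{2Ca})+a .
\]
Apply (ii) with $2a$, then decrease $c_0$ and increase $C_0$. These changes preserve (ii).
\end{proof}

\section{Proofs of the Statistical Results}\label{app:stat}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Work on the event of Lemma~\ref{lem:dev}, with $r=\hat\rho$. Put $\tau'=\Psi(L,\hat\rho)$. Then $\rho_{\varepsilon,\tau'}(L)=\hat\rho$, and $|\tau'-\tau|\le C\sqrt\gamma$ by~\eqref{eq:d1}.

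The smoothed CDF is $C^1$ in the shape and radius, because the derivatives of its integrand are locally bounded uniformly in $u$. Its radius derivative is positive. By the implicit function theorem, $\rho_{\varepsilon,\tau'}$ is $C^1$ and $L^\top\nabla\rho_{\varepsilon,\tau'}(L)=-\hat\rho\,T/D$.

Let $R_j(L')=\rho_{\varepsilon,\tau'}(L')\sigma_j(L')$. Since $\mu\in\partial v(R(L))$,
\begin{equation}\label{eq:chain}
J_{\varepsilon,\tau'}(L')\ge J_{\varepsilon,\tau'}(L)+\mu^\top(R(L')-R(L)).
\end{equation}
Thus $g=\sum_j\mu_j\nabla R_j(L)$ is a Fr\'echet subgradient, and $L^\top g=M-\Lambda T/D$.

We have $\chi=\gamma/(hD_n)$. For small $\chi$, \eqref{eq:d2} gives $|D-D_n|\le C\sqrt\chi D_n\le D_n/2$. Taking the supremum over $\|A\|\le1$ in~\eqref{eq:d3} gives
\[
\|T_n-T\|_*\le CD_n\Big(\sqrt{(1+h)\chi\tr\hat N}+(1+h)\chi\Big).
\]
The claim follows from~\eqref{eq:white} and the identity $\hat N-T/D=[T_n-T+(D-D_n)\hat N]/D$.
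\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Work on the same event and keep $\tau'=\Psi(L,\hat\rho)$. Put $\rho=\rho_P(L)$ and $\lambda=\log(1/h)\ge1$. Each of $h\lambda$, $\lambda\gamma/h$, and $\sqrt\gamma$ is at most $\eta$. The upper bound $c$ on $\eta$ is taken small enough for each step below.

\textbf{Step 1 (Radius).}
Choose $a=C\eta$ with $a\ge\max\{|\tau'-\tau|,h\lambda\}$. The function $\Psi(L,\cdot)$ is strictly increasing. Lemma~\ref{lem:geo}(iii) therefore gives $|\log(\hat\rho/\rho)|\le C_0a$.

\textbf{Step 2 (Mass near the boundary).}
The function $H(y)=\Psi(L,e^y\hat\rho)$ is log-concave. It satisfies $H'(0)=\tr T$ and $H(0)=\tau'\in[\tau/2,\tau+c_0/2]$. At $y_1=C_0c_0+1$, Step~1 and Lemma~\ref{lem:geo}(iii) give $H(y_1)\ge\tau+c_0$. Hence
\[
\tr T\ge\frac{H(0)}{y_1}\log\frac{H(y_1)}{H(0)}\ge c_2
\]
for a constant $c_2>0$. By~\eqref{eq:d3} with $A=I$, we have $|\tr T_n-\tr T|\le\frac12\tr T_n+C\eta$. For small $\eta$ it follows that $\tr T\le2\tr T_n$.

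With $z=(1-x)/h$, we have $|x-1|k_h(x)=|z|\varphi(z)$. This is at most $h$ when $|z|>C\lambda$, and at most $Ch\lambda k_h(x)$ otherwise. So $|\tr T_n-D_n|\le C\eta D_n+h$. Together these bounds give
\begin{equation}\label{eq:mass}
D_n\ge c_2/4,\qquad \tr T\le CD_n,\qquad|\tr\hat N-1|\le C\eta .
\end{equation}
This completes~\eqref{eq:radius}.

\textbf{Step 3 (Truncating the competitor).}
The left side of~\eqref{eq:cut} is invariant under rescaling $S$. We may thus assume $\rho_P(LS)=\rho$. Obtain $S'$ from $S$ by clipping its eigenvalues to $[h,h^{-C_0-1}]$, and put $A=\log S'$. Comparing eigenvalues gives
\[
\|A\|\le C\lambda,\qquad S\succeq S'-hI,\qquad s_{LS'}(u)\le s_{LS}(u)+h^{C_0+1}s_L(u).
\]
By Lemma~\ref{lem:geo}(ii), the event $\{s_{LS}(U)\le\rho,\ s_L(U)\le h^{-C_0}\rho\}$ has probability at least $\tau-h$. Hence $F_{LS'}((1+h)\rho)\ge\tau-h$. Applying Lemma~\ref{lem:geo}(ii) to $LS'$ with $2h$ in place of $a$ yields
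\begin{equation}\label{eq:clip}
\rho_P(LS')\le e^{2C_0h}(1+h)\rho\le e^{C\eta}\hat\rho .
\end{equation}

\textbf{Step 4 (A population inequality).}
By~\eqref{eq:clip} and Lemma~\ref{lem:geo}(iii), with $a$ as in Step~1, there is $y\in[0,C\eta]$ such that
\[
\Psi(Le^{A+yI},\hat\rho)=\Psi(LS',e^y\hat\rho)\ge\tau+a\ge\Psi(L,\hat\rho).
\]
The function $t\mapsto\Psi(Le^{t(A+yI)},\hat\rho)$ is positive and log-concave, and it is at least as large at $1$ as at $0$. Its derivative at $0$ is therefore nonnegative. By \eqref{eq:deriv} and~\eqref{eq:mass},
\begin{equation}\label{eq:pop}
\tr(TA)\ge-y\tr T\ge-C\eta D_n .
\end{equation}

\textbf{Step 5 (Absorbing the noise).}
Put $z=\tr(\hat NA^2)\ge0$. Combine \eqref{eq:pop} with~\eqref{eq:d3} and divide by $D_n\ge c_2/4$. Since $\|A\|\gamma/h\le C\eta$,
\[
\tr(\hat NA)\ge-C\eta-C\sqrt{z\gamma/h}.
\]
For real $t$ we have $e^t\ge1+t+t^2/(2+|t|)$. For $t\ge0$ this follows from the Taylor series. For $t=-u<0$ it is the inequality $(2+u)e^{-u}\ge2-u$, whose two sides agree at $0$ and whose difference is nondecreasing. Hence $S'\succeq I+A+A^2/(C\lambda)$. Because $\hat N\succeq0$,
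\[
\tr(\hat NS)\ge(1-h)\tr\hat N-C\eta+\Big(\frac{z}{C\lambda}-C\sqrt{z\gamma/h}\Big).
\]
Completing the square bounds the bracket below by $-C\lambda\gamma/h\ge-C\eta$. Thus $\tr(\hat NS)\ge1-C\eta$. With Step~1, this proves~\eqref{eq:cut}.

\textbf{Step 6 (Cost).}
Now let $L'=LS$ be aligned. By \eqref{eq:radius} and~\eqref{eq:cut}, $\tr(\hat N(S-I))\ge-C\eta$. By~\eqref{eq:white},
\[
\tr(M(S-I))=\langle\hat g_\varepsilon(L),L'-L\rangle_F+\Lambda\tr(\hat N(S-I)).
\]
Substituting into~\eqref{eq:cost}, which uses only that $\mu$ is a multiplier, proves~\eqref{eq:global}.

For (c), note that the matrix $A$ in Step~3 depends only on $(P,L,S,h)$. The proof invokes Lemma~\ref{lem:dev} only at $L$, with the matrices $I$ and $A$. The last sentence of that lemma therefore applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauge}]
Put $\rho=\rho_{\varepsilon,\tau}(\theta)$ and $z=(r-s_{\theta'}(u))/\varepsilon$. Let $f_{\theta',r}$ be any of $\Phi(z)$, $\varphi(z)$, and $\varphi(z)\nabla s_{\theta'}(u)$. Each is continuous in $(\theta',r)$ and integrably dominated.

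Fix $r$. Apply the ergodic theorem to $f_{\theta,r}$ and to its oscillation over the ball of radius $1/k$ around $(\theta,r)$, for each $k$. The expected oscillation tends to zero by dominated convergence. So almost surely $P_nf_{\theta_n,r_n}\to Pf_{\theta,r}$ for every sequence $(\theta_n,r_n)\to(\theta,r)$.

Using this at $r=\rho\pm1/k$, strict monotonicity of the smoothed CDF gives $\hat\rho(\theta_n)\to\rho$. Using it at $r=\rho$, the ratio in~\eqref{eq:ghat} converges to $\nabla\rho_{\varepsilon,\tau}(\theta)$, by the implicit function theorem.

Put $R_j=\rho_{\varepsilon,\tau}\sigma_j$. Slater's condition makes $v$ finite near $R(\theta)$, so $\partial v$ is nonempty, locally bounded, and has closed graph there. Thus $\hat g_\varepsilon(\theta_n)$ is eventually defined and bounded. Each cluster point has the form $\sum_j\mu_j\nabla R_j(\theta)$ with $\mu\in\partial v(R(\theta))$. As in~\eqref{eq:chain}, this is a Fr\'echet subgradient.
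\end{proof}

\section{Proof of the Training Guarantee}\label{app:train}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Here $\eta=\sqrt{\bar\gamma}\log(1/\bar\gamma)$, so the hypothesis makes $C\eta\le\alpha/4$. Put $\rho^\circ=\rho_P(L^\circ)$ and $W_k=L_k^{-1}L^\circ$. Write $W_k=S_kO_k$ with $S_k\succ0$ and $O_k$ orthogonal. Then $\rho_P(L_kS_k)=\rho^\circ$. With the stated probability, every iteration satisfies
\begin{equation}\label{eq:iter}
\rho_P(L_k)\le(1+\alpha)\hat\rho_k,\qquad\tr\hat N_k\le1+\frac\alpha4,\qquad\tr(\hat N_kS_k)\ge\frac{\hat\rho_k}{(1+\alpha)\rho^\circ}.
\end{equation}
In case (i) this follows from Theorem~\ref{thm:main}(b). In case (ii), the earlier batches determine $(L_k,S_k)$, so we apply Theorem~\ref{thm:main}(c) conditionally with failure probability $\delta/K$.

The first inequality in~\eqref{eq:iter} gives $J_P(L_k)\le V_k$. Suppose, for a contradiction, that every $V_k$ exceeds $V(L^\circ,(1+\alpha)^3\rho^\circ)$. Then~\eqref{eq:oracle} rules out $\mu=0$, so all $K$ updates take place.

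\textbf{Step 1 (The nuclear norm does not increase).}
The competitor's $j$th requirement is the current one multiplied by $(1+\alpha)^2(\rho^\circ/\hat\rho_k)|S_kq_j|$. By~\eqref{eq:oracle} and $|S_kq_j|\ge q_j^\top S_kq_j$,
\[
\frac{\tr(M_kS_k)}{\Lambda_k}\le\frac{\hat\rho_k}{(1+\alpha)^2\rho^\circ}.
\]
With~\eqref{eq:iter}, this gives $\tr(G_kS_k)\le0$. Now $W_{k+1}=(I+\alpha G_k/8)^{1/2}S_k^{1/2}\cdot S_k^{1/2}O_k$. The inequality $\|XY\|_*\le\|X\|_F\|Y\|_F$ yields
\[
\|W_{k+1}\|_*^2\le\tr\big((I+\alpha G_k/8)S_k\big)\tr S_k\le\|W_k\|_*^2 .
\]

\textbf{Step 2 (The determinant grows).}
The matrix $G_k$ is a difference of two positive semidefinite matrices of trace at most $1$. So $\|G_k\|\le1$ and $\|G_k\|_F^2\le2$. Also $\tr G_k\ge1-(1+\alpha/4)/(1+\alpha)\ge\alpha/2$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,
\[
\log\frac{|\det W_{k+1}|}{|\det W_k|}\ge\frac12\Big(\frac{\alpha^2}{16}-\frac{\alpha^2}{32}\Big)=\frac{\alpha^2}{64}.
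\]

\textbf{Step 3 (Comparison).}
The arithmetic--geometric mean inequality for singular values gives
\[
e^{K\alpha^2/64}|\det W_0|\le|\det W_K|\le(\|W_K\|_*/d)^d\le(\|W_0\|_*/d)^d\le\kappa^d|\det W_0|.
\]
This contradicts the choice of $K$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(a)]
Let $P_1$ be the centered isotropic Gaussian with $\rho_{P_1}(I)=1$. Let $P_s$ be its dilation by $s=1+\Delta$. Put $R_j(L)=\rho_{P_1}(L)|L^\top e_j|$, so that $J_{P_s}(L)=v(sR(L))$.

The unit disc has the least area among sets of $P_1$-mass $\tau$. With Hadamard's inequality, this gives $R_1R_2\ge|\det(\rho_{P_1}(L)L)|\ge1$. Hence $R_1+R_2\ge2$ for every $L$.

Under $P_1$ take $L^\circ=I$, which has cost $2$. Under $P_s$ take $L^\circ=\diag(1/s,s)$. The function $t\mapsto\rho_{P_1}(\diag(e^{-t},e^t))$ is smooth and even. So $sR(L^\circ)=(1,s^2)+O(\Delta^2)$, and the cost is $2s+O(\Delta^2)$. For every $L$, the two excess costs therefore sum to at least
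\[
\tfrac12\big(|R_1-1|+|sR_1-1|\big)-C\Delta^2\ge\tfrac12(1-1/s)-C\Delta^2\ge\Delta/4
\]
when $\Delta$ is small.

The Kullback--Leibler divergence between the two sample laws is $n(s^{-2}-1+2\log s)\le2n\Delta^2$. Take $\Delta=c/\sqrt n$ with $c\le1/3$ small. By Pinsker's inequality, their total variation distance is at most $1/3$. The two events that $\hat L$ has excess cost below $\Delta/8$ are disjoint. One of them thus has probability at most $2/3$ under its own law.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(b)]
Let $Y$ be a nonzero positive semidefinite quadratic form in standard Gaussians. Then $\E e^{-aY/\E Y}\le(1+2a)^{-1/2}$ for $a\ge0$. Markov's inequality with $a=1/(2t)$ gives
\begin{equation}\label{eq:small}
\Prob(Y\le t\,\E Y)\le\sqrt{et}.
\end{equation}

Draw $\Gamma\in\R^{d\times2n}$ with independent standard Gaussian entries, and let $P=N(0,\Gamma\Gamma^\top+I/d)$. Generate the data as $U_i=\Gamma z_i+z_i'/\sqrt d$, with independent standard Gaussian vectors $z_i,z_i'$. As a function of the $z_i$, choose $O\in\R^{2n\times n}$ with orthonormal columns orthogonal to all of them. Then $\Gamma O$ is a standard Gaussian matrix independent of the data.

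By~\eqref{eq:small}, $\rho_P(L)^2\ge(\tau^2/e)\|L^{-1}\Gamma O\|_F^2$ for every $L$. Applying~\eqref{eq:small} to $\Gamma O$, we have $\|\hat L^{-1}\Gamma O\|_F^2\ge cn\|\hat L^{-1}\|_F^2$ with probability at least $3/4$. Moreover, $\sum_j|L^\top e_j|\ge\|L\|_*$ by the triangle inequality, and $\|L\|_*\|L^{-1}\|_F\ge d^{3/2}$ by Cauchy--Schwarz. On that event, $J_P(\hat L)\ge c\sqrt n\,d^{3/2}$.

Take $L^\circ=(\Gamma\Gamma^\top+I)^{1/2}$. Under $P$, the mean of $s_{L^\circ}^2$ is at most $2n+1$. So $\rho_P(L^\circ)^2\le(2n+1)/(1-\tau)$. By Markov's inequality, $\sum_j|L^\circ e_j|\le4d\sqrt{2n+1}$ with probability at least $3/4$. In that case $J_P(L^\circ)\le Cnd$, and the condition number is as claimed because $L^\circ\succeq I$.

Both events hold with probability at least $1/2$ over $\Gamma$ and the data. They therefore hold with at least that probability for some fixed $\Gamma$.
\end{proof}

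\begin{proof}[Proof of Proposition~\ref{prop:lower}(c)]
Let $X$ be uniform on $\{\pm e_1,\pm e_2\}$ with probability $\frac32(1-\tau)$, and zero otherwise. Let $U=X+sZ$ with $Z$ an independent standard Gaussian. Then $J_P$ is smooth and invariant under conjugation by signed permutations. Hence $\nabla J_P(I)$ is a multiple of $I$, and scale invariance makes it zero.

We have $\Prob(X=0)<\tau<\Prob(X\in\{0,\pm e_1\})$. So as $s\to0$, both $\rho_P(I)$ and $\rho_P(\diag(1,1/4))$ tend to $1$. The two costs tend to $2$ and $5/4$, whose ratio exceeds $3/2$.
\end{proof}

\end{document}
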